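# A CONVERSE TO THE SEMICONTINUOUS EXISTENCE THEOREM OF FINITE HORIZON STOCHASTIC OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compactness and continuity hypotheses are the standard sufficient conditions for the existence of optimal policies. We prove a converse. Consider a Borel control system that offers, at every state, a choice between two fixed disjoint closed sets of controls. Suppose that an optimal policy exists at each initial state for every finite sequence of stage costs that are bounded continuous functions of the state, the control and the next state. Then the system is semicontinuous in a finer second countable topology on the state space with the same Borel sets. This condition is also sufficient, and it yields everywhere optimal Borel policies. Without control constraints the topology can be taken metrizable, so the system is a classical weakly continuous model. With constraints, metrizability can fail. We obtain a corresponding characterization for unconstrained problems with imperfect state information and costs depending on the observed history. Finally, for compact constraint sets and transitions weakly continuous in the control, we determine when Borel policies are everywhere nearly optimal for all bounded Borel costs depending on the current and next states.

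**1. Introduction.** A controller who applies $u_k$ in state $x_k$ moves the system to a state $x_{k+1}$ with distribution $t(\cdot|x_k,u_k)$. The aim is to minimize the expectation of

$$\sum_{k=0}^{N-1}\,[c(u_k)+g_k(x_k,u_k,x_{k+1})]\tag{1}$$

subject to $u_k\in\Gamma_{x_k}$. Here $c\ge 0$ is a fixed continuous charge for control effort, such as $c=0$ or $c(u)=|u|^2$. We regard $t$, $\Gamma$ and $c$ as the system, and let $N$ and the $g_k$ vary.

When the data are merely Borel measurable, there may be no Borel policy that is nearly optimal at every state (Blackwell [4]). Shreve and Bertsekas [21] showed that universally measurable policies remove this difficulty; see also [3] and Yu [22]. To ensure that the minimum is attained, and by a Borel policy, one ordinarily assumes compactness in the control and one of two kinds of continuity.

The first is weak continuity of $t$ jointly in the state and control. This is the lower semicontinuous model of [21, § 5]. It goes back to Maitra [16], Freedman [10] and Schäl [19], and has been extended by Feinberg, Kasyanov and Zadoianchuk [8], among others. The second is continuity of $t(B|x,u)$ in $u$ alone for every Borel set $B$; see [19], [12], [7]. For a fixed topology neither hypothesis implies the other, and the two theories have been developed side by side. Schäl [20] and Balder [2] derived compactness of the set of laws generated by policies from such hypotheses. Nowak [17] compared the topologies used on that set, and Dufour and Genadot [6] give a recent existence theorem for unbounded returns.

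These conditions are all sufficient. We ask whether a system can have optimal policies for all continuous costs for any other reason. We know of no earlier answer. Under a mild requirement that the controller always has a choice (Assumption R below), we prove that it cannot.

Our hypothesis is that each problem (1) with bounded continuous $g_k$ has an optimal policy at each initial state. The policy may depend on that state, and may be randomized, history dependent and universally measurable. No continuity of $t$ and no compactness are assumed. Proposition 1 shows that this hypothesis is equivalent to semicontinuity of the system in a finer second countable topology on the state space. One topology serves for all horizons, costs and initial states. It follows that Borel policies are everywhere optimal for all lower semicontinuous costs that are bounded below.

For unconstrained systems with at least two controls, Proposition 2 makes the topology metrizable. For these systems, every condition that guarantees optimal policies for all bounded continuous costs therefore implies the classical weak continuity condition in another topology. This applies in particular to setwise continuity. For constrained systems, the necessary and sufficient condition is strictly more general than its metrizable version. All these statements concern a system together with a whole class of costs. No such converse holds for a single cost, since the cost could be zero.

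The proof has two steps. Attainment of minima first gives compactness of the attainable laws, in the spirit of James's theorem [13]. We then show that the functions whose integrals are semicontinuous on *parts* of attainable laws form a lattice that is stable under minimization over controls. The choice between two sets of controls is used to mark such a part, so that it can be identified after passage to a limit. Refining a topology by Borel sets is classical [15, § 13], and closing a countable family under kernels and lattice operations is the method of the Ray–Knight construction [11]. The obstacle, that weak limits can lose information, is familiar from the study of adapted topologies [1].

Section 2 describes the model and § 3 states the main results. The two steps are carried out in §§ 4 and 5. Section 6 treats imperfect state information, and § 7 treats Borel costs. Appendix A contains two elementary lemmas.

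**2. Problem formulation.** A *Borel space* is a topological space homeomorphic to a Borel subset of a complete separable metric space. Spaces of measures carry the weak topology. We write $P(X)$ for the probability measures on $X$, and $\chi_B$ for the indicator of $B$. A *system* consists of:

- nonempty Borel spaces $S$ and $C$ of states and controls;
- a Borel set $\Gamma\subset S\times C$ with nonempty sections $\Gamma_x$;
- a Borel stochastic kernel $t(dy|x,u)$ on $S$ given $\Gamma$;
- a continuous function $c:C\to[0,\infty)$.

We put $\Gamma_x^r=\{u\in\Gamma_x:c(u)\le r\}$ for real $r$. The system is *unconstrained* if $\Gamma=S\times C$. In the notation of [21], the disturbance is the next state.

A *policy* is a sequence of universally measurable stochastic kernels on $C$, given the past, that respect the constraint. For Borel costs $g=(g_0,\dots,g_{N-1})$ bounded below, set $J_N=0$ and

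$$H_k(x,u)=c(u)+\int[g_k(x,u,y)+J_{k+1}(y)]\,t(dy|x,u),\qquad J_k(x)=\inf_{u\in\Gamma_x}H_k(x,u).\tag{2}$$

These functions are lower semianalytic. For each $\varepsilon>0$, some policy has cost at most $J_0+\varepsilon$ at every state [21, Prop. 5 and Cor. 5.2(a)].

For $p\in P(S)$, let $\Lambda_N(p)$ be the set of sequences $\lambda=(\lambda_0,\dots,\lambda_{N-1})$ in $P(S\times C\times S)$ such that:

- each $\lambda_k$ has the form $m_k\otimes t$, with $m_k$ carried by $\Gamma$;
- the first marginal of $\lambda_0$ is $p$;
- the first marginal of $\lambda_{k+1}$ is the third marginal of $\lambda_k$.

The laws of the triples $(x_k,u_k,x_{k+1})$ under any policy form such a sequence. Conversely, disintegrating the $m_k$ gives a randomized Markov policy that generates $\lambda$. This policy can be taken Borel if $\Gamma$ has a Borel selector.

The defining conditions amount to countably many linear equations between integrals of bounded Borel functions. Hence $\{(p,\lambda):\lambda\in\Lambda_N(p)\}$ is Borel and is *closed under mixtures*. Write

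$$c(\lambda)=\sum_k\int c\,d\lambda_k,\qquad \langle g,\lambda\rangle=\sum_k\int g_k\,d\lambda_k,\qquad \Lambda_N^r(p)=\{\lambda\in\Lambda_N(p):c(\lambda)\le r\}.$$

Backward induction gives

$$c(\lambda)+\langle g,\lambda\rangle\ \ge\ \int H_0\,d\lambda_0\ \ge\ \int J_0\,dp\qquad\forall\lambda\in\Lambda_N(p).\tag{3}$$

Together with the result quoted from [21], this shows that

$$\inf_{\lambda\in\Lambda_N(p)}[c(\lambda)+\langle g,\lambda\rangle]=\int J_0\,dp.\tag{4}$$

In particular, $J_0$ is the optimal cost function.

We use two facts from descriptive set theory. An injective Borel image of a Borel set is Borel [15, § 15.A]. A Borel subset of a product with $\sigma$-compact sections has a Borel projection and a Borel selector on that projection. The latter is the Arsenin–Kunugui theorem [15, Thm. 18.18], which we call the *selection theorem*.

A *refinement* is a second countable topology $\tau$ on $S$ that contains the given topology and consists of Borel sets. It has the same Borel sets as the given topology. If $\tau$ is metrizable, then $(S,\tau)$ is a Borel space, by the first fact above.

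DEFINITION. The system is *semicontinuous for* $\tau$ if:

(i) each $\Gamma_x^r$ is compact, and $\{x:\Gamma_x^r\subset V\}\in\tau$ for every $r$ and every open $V\subset C$;

(ii) for every $U\in\tau$, the function $t(U|\cdot,\cdot)$ is lower semicontinuous on $\Gamma\subset(S,\tau)\times C$.

For metrizable $\tau$, condition (ii) is weak continuity of $t$. Note that $\tau$ is used for both the current state and the next state. Adding open sets makes (ii) easier in the first role and harder in the second.

**3. Main results.** We use the following two conditions.

*Assumption R:* There are disjoint closed sets $C^0,C^1\subset C$, on which $c$ is bounded, such that every $\Gamma_x$ meets both.

*Property E:* For every $N$, all bounded continuous $g_0,\dots,g_{N-1}$ on $S\times C\times S$, and every $x\in S$, some policy is optimal at $x$.

For an unconstrained system, Assumption R says only that $C$ has at least two points.

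PROPOSITION 1. *Under Assumption R the following are equivalent.*

(a) *The system has Property E.*

(b) *The set $\Lambda_N^r(p)$ is compact for all $N$, $r$ and $p\in P(S)$.*

(c) *The system is semicontinuous for some refinement.*

(d) *Whenever the $g_k$ are lower semicontinuous and bounded below, $J_0$ is Borel and some Borel nonrandomized Markov policy is optimal at every state.*

PROPOSITION 2. *An unconstrained system with at least two controls has Property E if and only if the sets $\{c\le r\}$ are compact and $t$ is weakly continuous for some metrizable refinement.*

*This refinement can be generated by the given topology and countably many Borel functions that depend on $x$ only through the map $u\mapsto t(\cdot|x,u)$.*

We prove sufficiency now. The argument is the classical one, written so as to avoid using a metric on $S$. The converse implications are proved in §§ 4 and 5.

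*Proof of* (c) ⇒ (d) ⇒ (a). Give $S$ the topology $\tau$. Let $O=\bigcup_i A_i\times U_i$ be a countable union of open rectangles in $\Gamma\times S$, and suppose $t(O_z|z)>s$ at some $z\in\Gamma$. There are finitely many indices $i$ with $z\in A_i$ for which the union $U$ of the $U_i$ satisfies $t(U|z)>s$. For $z'$ near $z$ we have $O_{z'}\supset U$, and $t(U|z')>s$ by (ii). Thus $z\mapsto t(O_z|z)$ is lower semicontinuous. By monotone approximation, $H_k$ is lower semicontinuous whenever $J_{k+1}$ is.

We have $H_k\ge c-b$ for a constant $b$. Hence the finite sublevel sets of $H_k(x,\cdot)$ are compact, and the infimum in (2) is attained. Suppose $J_k(x)>s$. The relatively open set $\{H_k>s\}$ contains $\{x\}\times\Gamma_x^{s+b}$. By compactness and (i), it contains $\{x'\}\times\Gamma_{x'}^{s+b}$ for all $x'$ near $x$. It also contains every admissible pair with $c>s+b$. Therefore $J_k(x')>s$, and $J_k$ is lower semicontinuous.

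By induction all $H_k$ and $J_k$ are lower semicontinuous for $\tau$, hence Borel. The sets of minimizers are nonempty and $\sigma$-compact. The selection theorem gives a Borel policy with cost $J_0$. This proves (d), which implies (a). Q.E.D.

COROLLARY 2.1. *Let the system be unconstrained, with $C$ compact and containing at least two points. Suppose $t(B|x,\cdot)$ is continuous for every $x$ and every Borel $B$. Let $f_1,f_2,\dots$ be real functions on $S\times C$ that are Borel in $x$ and continuous in $u$. Then some metrizable refinement makes $t$ weakly continuous and all $f_j$ jointly continuous.*

*Proof.* The maps $x\mapsto f_j(x,\cdot)$ are Borel maps into a separable Banach space. First refine the topology to make them continuous. For bounded continuous costs, induction in (2) shows that $H_k$ is Borel and continuous in $u$. The selection theorem gives Property E, and Proposition 2 applies. Q.E.D.

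The next two examples explain the form of the propositions. In both, $c=0$.

*Example* 1 (Assumption R cannot be omitted). Let $C=\{0\}\cup\{1/n:n\ge1\}$, and let $S$ be the disjoint union of $\{o\}$, $C\times[0,1]$ and two absorbing states $e_0,e_1$. All controls are allowed at $o$, and only $0$ is allowed elsewhere.

From $o$, control $u$ leads to $(u,\xi)$ with $\xi$ uniform. From $(1/n,\xi)$ the system moves to $e_i$, where $i$ is the $n$th binary digit of $\xi$. From $(0,\xi)$ it moves to $e_0$ or $e_1$ with equal probability. The law of the trajectory from $o$ is weakly continuous in $u$, so Property E holds.

Now allow control $1$ as well as $0$ at states other than $o$, with the same transitions. A refinement making the original system semicontinuous would do the same for this enlarged system. But the cost $u_0+|u_1-\chi_{\{e_1\}}(x_2)|$ has infimum $0$ at $o$, and the infimum is not attained. So no such refinement exists.

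The enlarged system satisfies Assumption R and has optimal policies for all continuous costs $g_k(x,u)$. Thus dependence on the next state cannot be omitted from Property E either.

*Example* 2 (with constraints, metrizability can fail). Let $Q=[0,1]^2$, and let $L$ be the space of its horizontal and vertical unit segments. Let $S$ be the disjoint union of $L$, $Q$ and an absorbing state, and let $C=[0,1]$. From a segment, control $u$ leads to the point of that segment with parameter $u$. From $Q$ the system is absorbed.

Let $A$ be the set of rational points of the diagonal of $Q$. Put $\Gamma_x=\{0,1\}$ for $x\in Q\setminus A$, and $\Gamma_x=C$ otherwise. Assumption R holds. Refine the topology by declaring closed both $A$ and the set of segments that meet $A$. The transition map is then continuous and (i) holds. Hence the system has Property E.

Suppose it were semicontinuous for a metrizable refinement. By (i), $A$ would be closed. By (ii), the distance to $A$ would be separately continuous on $Q$ in the usual sense, hence of Baire class one. Its zero set $A$ would then be a $G_\delta$ in the usual topology, which it is not.

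**4. Existence implies compactness.** Throughout §§ 4 and 5, Assumption R holds. Fix metric compactifications $\bar S$ and $(\bar C,d)$ of $S$ and $C$. We arrange that $d(C^0,C^1)>0$ by including a Urysohn function among the coordinates of the embedding of $C$.

We regard $\Lambda_N(p)$ as a subset of the compact convex metrizable set $M_N=P(\bar S\times\bar C\times\bar S)^N$. This does not change its topology. Define

$$I_N(p,\lambda)=\begin{cases}c(\lambda)&\text{if }\lambda\in\Lambda_N(p),\\ +\infty&\text{otherwise.}\end{cases}$$

This function is Borel, and it is convex in $\lambda$.

*Proof of* (a) ⇒ (b). Let $g$ be a sequence of continuous functions on $\bar S\times\bar C\times\bar S$. Write $H^g$ for the function $H_0$ of (2), extended by $+\infty$ for $u\in\bar C\setminus\Gamma_x$.

Property E and (3) show that $H^g(x,\cdot)$ attains its infimum. Adding a continuous function $a(u)$ to $g_0$ adds $a$ to $H^g(x,\cdot)$. Lemma A.1 therefore gives

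$$H^g(x,\cdot)\text{ is lower semicontinuous on }\bar C\text{ for every }x\text{ and }g.\tag{5}$$

Taking $N=1$ and $g=0$ shows that each $\Gamma_x^r$ is compact. In particular, $\Gamma$ has a Borel selector.

We prove by induction on $N$ that $I_N(p,\cdot)$ is lower semicontinuous on $M_N$ for every $p$. This is equivalent to (b). The case $N=0$ is vacuous. Assume the assertion for $N-1$.

*Step* 1: $p=\delta_x$. For $u\in\bar C$, let $K(u,\lambda)=I_N(\delta_x,\lambda)$ if the control marginal of $\lambda_0$ is $\delta_u$, and let $K(u,\lambda)=+\infty$ otherwise. If $u\in\Gamma_x$, then $K(u,\lambda)$ is infinite unless $\lambda_0=\delta_{(x,u)}\otimes t$. In that case

$$K(u,\lambda)=c(u)+I_{N-1}\big(t(\cdot|x,u),(\lambda_1,\dots,\lambda_{N-1})\big).$$

So $K(u,\cdot)$ is convex and lower semicontinuous. It is not identically infinite, by Assumption R. By (4),

$$\inf_\lambda\,[K(u,\lambda)+\langle g,\lambda\rangle]=H^g(x,u).$$

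A proper lower semicontinuous convex function is the supremum of its continuous affine minorants. Thus

$$K(u,\lambda)=\sup_g\,[H^g(x,u)-\langle g,\lambda\rangle].\tag{6}$$

For $u\notin\Gamma_x$ both sides are $+\infty$. By (5) and (6), $K$ is *jointly* lower semicontinuous on $\bar C\times M_N$.

Let $\lambda^n\in\Lambda_N^r(\delta_x)$ converge to $\lambda^\infty\in M_N$. Choose a Borel Markov policy generating $\lambda^n$. Let $\lambda^{n,u}$ be generated by applying $u$ first and following that policy afterward. Let $\nu_n$ be the law of $(u,\lambda^{n,u})$ when $u$ has the control marginal of $\lambda_0^n$. Then

$$\int\lambda\,d\nu_n=\lambda^n,\qquad \int K\,d\nu_n=c(\lambda^n)\le r.$$

A subsequential limit $\nu$ satisfies $\int\lambda\,d\nu=\lambda^\infty$ and $\int K\,d\nu\le r$. Hence $\nu$-almost every $\lambda$ belongs to $\Lambda_N(\delta_x)$. Closure under mixtures gives $\lambda^\infty\in\Lambda_N^r(\delta_x)$.

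*Step* 2: *arbitrary $p$.* Let $\lambda^n\in\Lambda_N^r(p)$ converge to $\lambda^\infty$. Choose a Borel Markov policy generating $\lambda^n$, and let $\lambda^{n,x}$ be the sequence it generates from $x$. The laws $\nu_n$ of $(x,\lambda^{n,x})$ under $p$ are tight. For a subsequential limit $\nu$, Step 1 and Lemma A.2 give

$$\int I_N(\delta_x,\lambda)\,d\nu\le r.$$

The first marginal of $\nu$ is $p$, and $\int\lambda\,d\nu=\lambda^\infty$. Closure under mixtures gives $\lambda^\infty\in\Lambda_N^r(p)$. Q.E.D.

**5. Construction of the topology.** In this section we assume (b). Applying it to the measures $\delta_{(x,u)}\otimes t\in\Lambda_1^r(\delta_x)$ shows that

$$\Gamma_x^r\text{ is compact, and }u\mapsto t(\cdot|x,u)\text{ is weakly continuous on }\Gamma_x.\tag{7}$$

For $k\ge1$, let $D(x,k,r)$ be the set of nonnegative measures $q$ on $S$ such that $q\le p$, where $p$ is the third marginal of $\lambda_{k-1}$ for some $\lambda\in\Lambda_k^r(\delta_x)$. Thus $q$ is a part of an attainable law of $x_k$. By (b), this set is compact. It contains every nonnegative measure smaller than one of its members.

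Let $\mathcal L$ be the class of bounded Borel functions $h$ on $S$ for which $q\mapsto\int h\,dq$ is lower semicontinuous on every $D(x,k,r)$.

LEMMA 1. *The class $\mathcal L$ is a convex cone containing the bounded continuous functions. It is closed under finite minima and under suprema of uniformly bounded sequences. If $h\in\mathcal L$, then $\chi_{\{h>s\}}\in\mathcal L$ for every real $s$.*

*Proof.* The first assertion and closure under bounded increasing limits are immediate. Let $h_1,h_2\in\mathcal L$ and $D=D(x,k,r)$.

Suppose $q_n\to q$ in $D$. Split $q_n=q_n^1+q_n^2$ by restricting it to $\{h_1\le h_2\}$ and to the complement. Every subsequence has a further subsequence on which $q_n^i\to q^i\in D$. Along it,

$$\liminf_n\int(h_1\wedge h_2)\,dq_n\ge\int h_1\,dq^1+\int h_2\,dq^2\ge\int(h_1\wedge h_2)\,dq.$$

Hence $h_1\wedge h_2\in\mathcal L$.

For continuous $\varphi:S\to[0,1]$, the map $q\mapsto\varphi q$ is continuous from $D$ to $D$. Moreover,

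$$\int(h_1\vee h_2)\,dq=\sup_\varphi\int[\varphi h_1+(1-\varphi)h_2]\,dq.$$

Hence $h_1\vee h_2\in\mathcal L$, and closure under bounded countable suprema follows. Finally, $\chi_{\{h>s\}}=\sup_n[1\wedge n(h-s)^+]$. Q.E.D.

Call $F\subset C$ *small* if it is nonempty and closed, $c$ is bounded on it, and it misses $C^0$ or $C^1$. Every singleton is small. Define

$$T_Fh(x)=\inf_{u\in\Gamma_x\cap F}\int h(y)\,t(dy|x,u),\qquad \inf\emptyset=+\infty.$$

LEMMA 2. *If $h\in\mathcal L$, $F$ is small and $s$ is real, then $s\wedge T_Fh\in\mathcal L$.*

*Proof.* By (7), $\Gamma_x\cap F$ is compact. Since $t(\cdot|x,u)\in D(x,1,r)$ for $u\in\Gamma_x^r$, (7) also gives

$$u\mapsto\int h(y)\,t(dy|x,u)\text{ is lower semicontinuous on }\Gamma_x.\tag{8}$$

The selection theorem shows that $T_Fh$ is Borel and that there is a Borel minimizer $\mu$ on $A=\{T_Fh<s\}$. Let $F'$ be one of $C^0,C^1$ that misses $F$, and let $\mu'$ be a Borel selector of the sets $\Gamma_x\cap F'$. Put $h'=s\wedge T_Fh$.

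Let $q_n\to q$ in $D(x,k,r)$. After passing to a subsequence, we may assume that $\int h'\,dq_n$ converges to its original lower limit. Choose $\lambda^n\in\Lambda_k^r(\delta_x)$ whose final state marginal $p_n$ dominates $q_n$. Write $q_n=a_n+b_n$, where $a_n$ is the restriction of $q_n$ to $A$.

We append a stage in which the mass $a_n$ uses $\mu$ and all remaining mass uses $\mu'$. With $*$ denoting image measure, put

$$\alpha_n=[(\mathrm{id},\mu)_*a_n]\otimes t,\qquad \beta_n=[(\mathrm{id},\mu')_*(p_n-a_n)]\otimes t.$$

Then $(\lambda^n,\alpha_n+\beta_n)\in\Lambda_{k+1}^{r'}(\delta_x)$, where $r'=r+\sup_{F\cup F'}c$.

Pass to a subsequence on which $\alpha_n\to\alpha$ and $\beta_n\to\beta$ as measures on $\bar S\times\bar C\times\bar S$. By (b), $\alpha+\beta=m\otimes t$ for some $m$ carried by $\Gamma$. In particular, both limits are carried by $S\times C\times S$. Since $F$ and $F'$ are closed in $C$, the measure $\alpha$ is carried by $\{u\in F\}$ and $\beta$ by $\{u\in F'\}$. These sets are disjoint, so

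$$\alpha=(m|_{S\times F})\otimes t.\tag{9}$$

Thus the marked part retains the correct transition law in the limit.

The measures $a_n$ converge to the first marginal $a$ of $\alpha$, and $b_n\to b=q-a$. The third marginals of the $\alpha_n$ belong to $D(x,k+1,r')$ and converge to that of $\alpha$. Since $h\in\mathcal L$, (9) gives

$$\liminf_n\int h'\,da_n=\liminf_n\int h(y)\,d\alpha_n\ge\int h(y)\,d\alpha\ge\int h'\,da.$$

Also $\int h'\,db_n=s\,b_n(S)\to s\,b(S)\ge\int h'\,db$. Adding the two relations proves the lemma. Q.E.D.

Let $\mathcal F$ be the countable family of nonempty sets

$$\{u\in C:d(u,e)\le\rho,\ c(u)\le j\},$$

where $e$ ranges over a countable dense subset of $C$, $j$ is an integer, and $\rho$ is rational with $0<2\rho<d(C^0,C^1)$. These sets are small. Since $c$ is continuous, they include a neighborhood base at each point of $C$.

*Proof of* (b) ⇒ (c). Let $\mathcal B$ be the smallest family of sets that contains $S$ and a countable base of its topology, and is closed under finite unions, finite intersections and the operations

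$$U\mapsto\{T_F\chi_U>s\},\qquad F\in\mathcal F,\quad s\text{ rational}.$$

The family is countable. Since $\{T_Fh>s\}=\{(s+1)\wedge T_Fh>s\}$, Lemmas 1 and 2 show that $\chi_U\in\mathcal L$ for every $U\in\mathcal B$. In particular, $\mathcal B$ is a base of a refinement $\tau$.

To verify (ii), let $U\in\mathcal B$ and suppose $t(U|x,u)>s$ with $s$ rational. By (8), $u$ has a neighborhood $F\in\mathcal F$ with $T_F\chi_U(x)>s$. Then $\{T_F\chi_U>s\}\times F$ is a neighborhood of $(x,u)$, and $t(U|\cdot,\cdot)>s$ on its intersection with $\Gamma$. Every member of $\tau$ is an increasing union of members of $\mathcal B$, so (ii) follows.

To verify (i), note that

$$\{x:\Gamma_x\cap F=\emptyset\}=\{T_F\chi_S>1\}\in\tau\qquad\forall F\in\mathcal F.$$

Suppose $\Gamma_x^r\subset V$ with $V$ open, and fix an integer $j\ge r$. The closed set $G=\{c\le r\}\setminus V$ misses the compact set $\Gamma_x^j$. Since $d$ is totally bounded, $G$ is covered by finitely many members of $\mathcal F$ that lie in $\{c\le j\}$ and miss $\Gamma_x$. The states whose constraint sets miss all these members form a $\tau$-neighborhood of $x$. At each such state $x'$ we have $\Gamma_{x'}^r\subset V$. This completes the proof of Proposition 1. Q.E.D.

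*Proof of Proposition* 2. Sufficiency follows from Proposition 1. Assume Property E. The sets $\{c\le r\}$ are compact by (7).

The class $\mathcal C=\mathcal L\cap(-\mathcal L)$ is a vector lattice containing the bounded continuous functions. We claim that it is stable under $T_F$ for $F\in\mathcal F$. Let $h\in\mathcal C$. Since there are no constraints, $T_Fh$ is bounded, and Lemma 2 gives $T_Fh\in\mathcal L$. By (8), $\int h(y)\,t(dy|x,u)$ is continuous in $u$. For a countable dense set $F_0\subset F$ we therefore have

$$-T_Fh=\sup_{u\in F_0}T_{\{u\}}(-h).$$

This belongs to $\mathcal L$ by Lemmas 1 and 2, proving the claim.

Choose countably many bounded continuous functions that generate the topology of $S$. Let $\mathcal A\subset\mathcal C$ be the smallest vector lattice over the rationals that contains them and the constant $1$, and is stable under every $T_F$, $F\in\mathcal F$. It is countable, so it generates a metrizable refinement $\tau$. This topology is also generated by the given one and the functions $T_Fh$, $h\in\mathcal A$. These depend on $x$ only through $u\mapsto t(\cdot|x,u)$.

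For $h\in\mathcal A$ and $u\in F\in\mathcal F$,

$$T_Fh(x)\le\int h(y)\,t(dy|x,u)\le -T_F(-h)(x).$$

Both bounds are $\tau$-continuous. At any given $(x,u)$, their difference can be made arbitrarily small by a suitable choice of the neighborhood $F$ of $u$. Hence the integral is jointly continuous.

Every $U\in\tau$ is an increasing union of sets $\{h>0\}$ with $h\in\mathcal A$. The indicator of each such set is the increasing limit of $1\wedge nh^+\in\mathcal A$. Thus $t(U|\cdot,\cdot)$ is lower semicontinuous, and $t$ is weakly continuous for $\tau$. Q.E.D.

**6. Models with imperfect state information.** Let $X$, $Z$ and $C$ be nonempty Borel spaces of hidden states, observations and controls. A Borel kernel gives the law of $(x_{k+1},z_{k+1})$ from $(x_k,u_k)$. There are no control constraints, and we take $c=0$. The controller knows the law $p$ of $x_0$ and chooses $u_k$ using only $i_k=(u_0,z_1,\dots,u_{k-1},z_k)$.

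The conditional law $p_k$ of $x_k$ satisfies a Borel recursion $p_{k+1}=B(p_k,u_k,z_{k+1})$ that does not depend on the policy [3, Chap. 10]. Fix such a map $B$. Let $\Phi(dz,dp'|p,u)$ be the *filter kernel*, that is, the joint law of the next observation and the next conditional law. Existence theorems are usually obtained by finding conditions under which the filter is weakly continuous [9], [14]. The following result shows in what sense this is necessary.

PROPOSITION 3. *Suppose $C$ has at least two points. The following are equivalent.*

(a) *For every $p$, every $N$, and all bounded continuous functions $G_k$, some policy minimizes $E\sum_{k<N}G_k(i_k,u_k,x_k)$.*

(b) *The space $C$ is compact, and $P(X)$ has a metrizable refinement $\tau$ for which $\Phi$ is a weakly continuous kernel on $Z\times(P(X),\tau)$ given $(P(X),\tau)\times C$.*

*Proof.* Assume (b). The perfectly observed system with state $(i_k,p_k)$ has a weakly continuous kernel. Its costs $\int G_k(i_k,u_k,x)\,p_k(dx)$ are bounded and continuous. Proposition 2 gives (a).

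Assume (a). Lemma A.1, applied to costs depending only on $u_0$, shows that $C$ is compact. Let $Y$ be the disjoint union of the spaces $P(X)\times(C\times Z)^k$, $k\ge0$. For a history $s=(p,i_k)\in Y$, let $b(s)\in P(X)$ be obtained by iterating $B$. In the *history system*, control $u$ takes $s$ to $(s,u,z)$, where $z$ has the first marginal of $\Phi(\cdot|b(s),u)$.

Define an auxiliary system on the disjoint union of $Y$ and $X$. From $s\in Y$, it follows the history system with probability $1/2$. Otherwise it moves to a point of $X$ drawn from $b(s)$. Points of $X$ are absorbing.

We verify Property E for this system. Let $g_0,\dots,g_{N-1}$ be bounded and continuous. At a point of $X$, the optimal cost from stage $k$ onward is

$$v_k(x)=\sum_{l=k}^{N-1}\min_u g_l(x,u,x).$$

It is bounded and continuous, and it is attained by Borel controls. Starting from $s_0\in Y$ and acting optimally after absorption, the expected cost is

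$$\sum_{k<N}2^{-k-1}E\,[g_k(s_k,u_k,s_{k+1})+g_k(s_k,u_k,x_k)+v_{k+1}(x_k)].$$

Here the expectation refers to the partially observed system with initial law $b(s_0)$, and $s_k$ is $s_0$ followed by the first $k$ controls and observations. This is a cost of the kind in (a), with horizon $N+1$. Its minimum is therefore attained.

Proposition 2 gives a metrizable refinement for which the auxiliary kernel is weakly continuous. The sets $X$ and $Y$ are both open and closed, so each half of the kernel is weakly continuous. Hence, for the refined topology on $Y$, the map $b$ is continuous and the history system is weakly continuous.

Now consider the *filter system* on $Z\times P(X)$ with kernel $\Phi$, started at $(z_0,p)$. Send a history $s$ to the pair consisting of its last observation and $b(s)$, using $z_0$ if there is no observation yet. This map is continuous on the refined $Y$. Bounded continuous costs for the filter system therefore pull back to bounded continuous costs for the history system, where optimal policies exist. The trajectories of the two systems determine each other, stage by stage, through Borel maps. Thus the filter system has Property E.

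Apply Proposition 2 once more. Since $\Phi$ does not depend on the current observation, the added functions depend only on the coordinate in $P(X)$. The resulting topology is a product of the form required in (b). Q.E.D.

**7. Borel costs.** Even in a semicontinuous system, Borel policies can be inadequate when the costs are only Borel. We determine when this happens for costs that depend on the current and next states. Call $x$ *dominated* if all the measures $t(\cdot|x,u)$, $u\in\Gamma_x$, are absolutely continuous with respect to one finite measure, which may depend on $x$.

The result is a stochastic analogue of Purves's theorem on bimeasurable maps [18]. The construction of disjoint compact sets in the proof comes from capacity theory [5].

PROPOSITION 4. *Let $c=0$. Suppose each $\Gamma_x$ is compact and $u\mapsto t(\cdot|x,u)$ is weakly continuous on it. The following are equivalent.*

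(a) *All but countably many states are dominated.*

(b) *For every $N$, all bounded Borel costs $g_k(x,y)$, and every $\varepsilon>0$, some Borel nonrandomized Markov policy is $\varepsilon$-optimal at every state.*

(c) *Every one-stage problem with a bounded Borel cost $g_0(x,y)$ has a Borel optimal cost function.*

*Proof.* Assume (a), and suppose $J_{k+1}$ is Borel. At a dominated state $x$, the function $g_k(x,\cdot)+J_{k+1}$ is the limit of uniformly bounded continuous functions almost everywhere for the dominating measure. Thus $H_k(x,\cdot)$ is a pointwise limit of continuous functions. Its strict sublevel sets are $F_\sigma$ in $\Gamma_x$, hence $\sigma$-compact.

Treating the countably many exceptional states separately, the selection theorem shows that $J_k$ is Borel and that $\{H_k<J_k+\varepsilon/N\}$ has a Borel selector. Induction gives (b). Under (b), $J_0$ is a uniform limit of Borel functions, so (c) holds.

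Now suppose (a) fails. Put $\gamma_x(A)=\sup_{u\in\Gamma_x}t(A|x,u)$, and call a Borel set $A$ *charged* at $x$ if $\gamma_x(A)>0$.

We first show that an undominated state has uncountably many disjoint charged sets. Suppose that every disjoint family of sets charged at $x$ is countable. For $u\in\Gamma_x$, let $N_u$ be the union of a maximal disjoint family of charged $t(\cdot|x,u)$-null sets. It is null for this measure, and every null set disjoint from it is uncharged. Take a maximal disjoint family of charged sets $A_i$, each disjoint from some $N_{u_i}$. The complement $R$ of their union is uncharged, since $t(R|x,u)>0$ would allow us to add $R\setminus N_u$. Hence $\sum_i2^{-i}t(\cdot|x,u_i)$ dominates, and $x$ is dominated.

Let $\mathcal K$ be the space of nonempty compact subsets of a metric compactification $\bar S$, with the Hausdorff metric. The map $(p,K)\mapsto p(K)$ is upper semicontinuous on $P(\bar S)\times\mathcal K$. Thus $\gamma_x(K)$ is upper semicontinuous in $K$. By the selection theorem it is Borel in $(x,K)$.

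At an undominated $x$, inner regularity gives $\delta>0$ and uncountably many disjoint compact sets with $\gamma_x\ge\delta$. Discard countably many so that the family has no isolated points in $\mathcal K$. Disjointness is an open condition on pairs, so a Cantor scheme gives a continuous map $\kappa:2^{\mathbb N}\to\mathcal K$ with pairwise disjoint values in the closure of the family. By upper semicontinuity, $\gamma_x(\kappa(\theta))\ge\delta$ for all $\theta$.

Consider the set of pairs $(x,\kappa)$ for which $\kappa$ is continuous with pairwise disjoint values and $\inf_\theta\gamma_x(\kappa(\theta))>0$. This set is Borel: disjointness of the values is a $G_\delta$ condition in the uniform topology, and the infimum may be taken over a countable dense set. Its projection to $S$ is analytic and uncountable, so it carries a nonatomic probability measure. The Jankov–von Neumann lemma [21, § 6] and Lusin's theorem give an uncountable compact set $Q\subset S$ with a continuous selection $x\mapsto\kappa_x$.

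Choose a Borel set $D\subset Q\times2^{\mathbb N}$ whose projection to $Q$ is not Borel. The set

$$A=\{(x,y)\in Q\times S:\ y\in\kappa_x(\theta)\text{ for some }\theta\text{ with }(x,\theta)\in D\}$$

is Borel, because $\theta$ is unique when it exists. For $N=1$ and $g_0=-\chi_A$, the set $\{J_0<0\}$ is the projection of $D$. So (c) fails. Q.E.D.

*Example* 3. Let $x_{k+1}=x_k+u_k+w_k$ in $\mathbb R^n$, with $|u_k|\le1$ and independent disturbances of law $\nu$. Then (b) of Proposition 4 holds if and only if $\nu$ has a density. A density clearly gives domination. Conversely, suppose a finite measure $\rho$ dominates all translates of $\nu$ by $|u|\le1$. If $A$ is Lebesgue null, Fubini's theorem gives $\rho(A+u)=0$ for some such $u$. Hence $\nu(A)=0$.

**Appendix A: Two lemmas on semicontinuity.**

LEMMA A.1. *Let $(Y,d)$ be a compact metric space, and let $h:Y\to(-\infty,+\infty]$ be bounded below. If $h+a$ attains its infimum for every continuous real function $a$, then $h$ is lower semicontinuous.*

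*Proof.* Fix $u$. Put $m(\rho)=\inf\{h(v):d(u,v)\le\rho\}$ and $\ell=\lim_{\rho\downarrow0}m(\rho)$. We must show that $h(u)=\ell$. Since $\ell\le h(u)$, we may assume $\ell<\infty$.

The function $\omega=\ell-m$ is bounded, nonnegative and nondecreasing, and tends to $0$ at $0$. Define $\eta(0)=0$ and

$$\eta(\rho)=\rho+\frac1\rho\int_\rho^{2\rho}\omega(s)\,ds,\qquad \rho>0.$$

Then $\eta$ is continuous, and $\eta(\rho)>\omega(\rho)$ for $\rho>0$. The function $h(v)+\eta(d(u,v))$ has infimum $\ell$ and exceeds $\ell$ at every $v\ne u$. It must therefore attain its infimum at $u$. Q.E.D.

The second lemma is a standard fact about Young measures.

LEMMA A.2. *Let $Y$ be a Borel space and $(M,d)$ a compact metric space. Let $I:Y\times M\to[0,\infty]$ be Borel and lower semicontinuous in its second argument. If $\nu_n\to\nu$ in $P(Y\times M)$ and all $\nu_n$ have the same first marginal $p$, then $\int I\,d\nu\le\liminf_n\int I\,d\nu_n$.*

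*Proof.* The functions

$$I^j(y,\lambda)=\inf_{\lambda'}\,[(I(y,\lambda')\wedge j)+j\,d(\lambda,\lambda')]$$

increase to $I$. Each is bounded, continuous in $\lambda$, and lower semianalytic in $y$. Thus $y\mapsto I^j(y,\cdot)$ is a bounded $p$-measurable map into the separable Banach space of continuous functions on $M$. It can be approximated in $L^1(p)$ by bounded continuous maps. Since the first marginals agree, $\int I^j\,d\nu_n\to\int I^j\,d\nu$. Now let $j\to\infty$. Q.E.D.

## REFERENCES

[1] J. BACKHOFF-VERAGUAS, D. BARTL, M. BEIGLBÖCK AND M. EDER, *All adapted topologies are equal*, Probab. Theory Related Fields, 178 (2020), pp. 1125–1172.

[2] E. J. BALDER, *On compactness of the space of policies in stochastic dynamic programming*, Stochastic Process. Appl., 32 (1989), pp. 141–150.

[3] D. P. BERTSEKAS AND S. E. SHREVE, *Stochastic Optimal Control: The Discrete Time Case*, Academic Press, New York, 1978.

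[4] D. BLACKWELL, *Discounted dynamic programming*, Ann. Math. Statist., 36 (1965), pp. 226–235.

[5] C. DELLACHERIE, *Ensembles Analytiques, Capacités, Mesures de Hausdorff*, Lecture Notes in Math. 295, Springer, Berlin, 1972.

[6] F. DUFOUR AND A. GENADOT, *On the expected total reward with unbounded returns for Markov decision processes*, arXiv:1712.07874.

[7] E. A. FEINBERG AND P. O. KASYANOV, *MDPs with setwise continuous transition probabilities*, Oper. Res. Lett., 49 (2021), pp. 734–740.

[8] E. A. FEINBERG, P. O. KASYANOV AND N. V. ZADOIANCHUK, *Average cost Markov decision processes with weakly continuous transition probabilities*, Math. Oper. Res., 37 (2012), pp. 591–607.

[9] E. A. FEINBERG, P. O. KASYANOV AND M. Z. ZGUROVSKY, *Partially observable total-cost Markov decision processes with weakly continuous transition probabilities*, Math. Oper. Res., 41 (2016), pp. 656–681.

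[10] D. FREEDMAN, *The optimal reward operator in special classes of dynamic programming problems*, Ann. Probability, 2 (1974).

[11] R. K. GETOOR, *Markov Processes: Ray Processes and Right Processes*, Lecture Notes in Math. 440, Springer, Berlin, 1975.

[12] C. J. HIMMELBERG, T. PARTHASARATHY AND F. S. VAN VLECK, *Optimal plans for dynamic programming problems*, Math. Oper. Res., 1 (1976), pp. 390–394.

[13] R. C. JAMES, *Weakly compact sets*, Trans. Amer. Math. Soc., 113 (1964), pp. 129–140.

[14] A. D. KARA, N. SALDI AND S. YÜKSEL, *Weak Feller property of non-linear filters*, Systems Control Lett., 134 (2019), 104512.

[15] A. S. KECHRIS, *Classical Descriptive Set Theory*, Springer, New York, 1995.

[16] A. MAITRA, *Discounted dynamic programming on compact metric spaces*, Sankhyā Ser. A, 30 (1968), pp. 211–216.

[17] A. S. NOWAK, *On the weak topology on a space of probability measures induced by policies*, Bull. Polish Acad. Sci. Math., 36 (1988), pp. 181–186.

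[18] R. PURVES, *Bimeasurable functions*, Fund. Math., 58 (1966), pp. 149–157.

[19] M. SCHÄL, *Conditions for optimality in dynamic programming and for the limit of n-stage optimal policies to be optimal*, Z. Wahrscheinlichkeitstheorie und Verw. Gebiete, 32 (1975), pp. 179–196.

[20] M. SCHÄL, *On dynamic programming: Compactness of the space of policies*, Stochastic Process. Appl., 3 (1975), pp. 345–364.

[21] S. E. SHREVE AND D. P. BERTSEKAS, *Alternative theoretical frameworks for finite horizon discrete-time stochastic optimal control*, SIAM J. Control Optim., 16 (1978), pp. 953–978.

[22] H. YU, *On strategic measures and optimality properties in discrete-time stochastic control with universally measurable policies*, arXiv:2206.06492.
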